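\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathbb{E}_{\mathrm{pos}}}
\newcommand{\Cp}{\mathrm{Cov}_{\mathrm{pos}}}
\newcommand{\Vp}{\mathbb{V}_{\mathrm{pos}}}
\newcommand{\PCIC}{\mathrm{PCIC}_{\mathrm{G}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{A dimension-free bias bound for the posterior covariance information criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a finite-sample bound on the bias of the posterior covariance information criterion as an estimator of the Gibbs generalisation error. The bound allows general evaluation and score functions, and its constants are absolute. It dispenses with the two negligibility conditions under which Iba and Yano proved asymptotic unbiasedness. The proof combines an exact formula for the bias with the concentration of Lipschitz functions under the posterior. For a class of models with strongly convex losses, and for the Poisson sequence model with bounded log-intensities, the bias is at most $Cn^{-1/2}$ times the excess generalisation error. This holds for every log-concave prior, however large the dimension is relative to the sample size $n$. In the first class the rate is attained in every dimension, and the class contains models in which the earlier cumulant condition is false.
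\end{abstract}

\section{Introduction}

Bayesian models are often compared by how well they predict, and it is convenient to estimate this from the posterior sample already at hand. The widely applicable information criterion (WAIC; \citealp{W10,W18}) does so for the logarithmic loss, and \citet{IY23} extended it to weighted inference. For arbitrary evaluation and score functions, \citet{IY25} introduced the posterior covariance information criterion (PCIC). Their main theorem says that its bias is of smaller order than the excess generalisation error. The proof expands leave-one-out cross validation in the weight of one observation. Two error terms arise, a learning-curve increment and a third posterior cumulant, and the theorem assumes that both are negligible. In fixed dimension these assumptions can be checked by asymptotic expansions. For instance, \citet{K26} recently found the leading term of the cumulant error for the logarithmic loss in two singular models.

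However, much less is known in high dimensions. \citet{OY23} justified the WAIC penalty in overparameterised linear regression with covariates of bounded total variance. \citet{IY25} computed the bias of PCIC in a location model of arbitrary dimension. Both analyses use an explicit Gaussian posterior. On the negative side, \citet{GB23} argued that the related infinitesimal jackknife estimate of variance is inconsistent in the presence of many random effects. Yet \citet{IY25} found numerically that PCIC is accurate for Poisson data with nearly a thousand coordinates and fewer than ten observations, and they left the explanation open. The obstacle is visible in a $d$-dimensional location model. There the excess error and the posterior variance of one score term are both of order $d/n$, and H\"older's inequality bounds the third cumulant only by $(d/n)^{3/2}$. When $d\gg n$, deleting one observation is no longer a small perturbation of the posterior.

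In this study, we bound the bias of PCIC without deleting an observation. First, we give an exact formula for the bias that involves only the full-data posterior (Lemma \ref{lem:exact}). Second, we derive from it an inequality with absolute constants, valid for every $n$ and every parameter space under integrability conditions alone (Theorem \ref{thm:main}). Third, we obtain a relative bias of order $n^{-1/2}$, uniformly in the dimension, for non-Gaussian data and non-conjugate priors (Propositions \ref{prop:convex} and \ref{prop:poisson}). This uniformity cannot be obtained by verifying the conditions of \citet{IY25}, because their cumulant condition fails in some of these models (Proposition \ref{prop:C2}).

Why can PCIC be accurate when every observation is influential? Integration by parts in the observation writes the generalisation gap as the posterior mean of an inner product of two vectors. The main part of the bias is a posterior covariance with the same inner product. Its mean grows like the dimension, whereas concentration of measure keeps its standard deviation at the square root of the dimension.

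The ingredients have earlier sources. Risk estimation through integration by parts is due to \citet{S81}, and \citet{F22} extended it to non-Gaussian noise by Stein kernels. \citet{W10} derived his equations of states by Gaussian integration by parts in the limiting likelihood process. Third moment tensors are controlled through the variance of quadratic forms in the study of log-concave measures (e.g., \citealp{E13}). Our measure of concentration is a fourth-moment version of the spread constant of \citet{ABS98}.

Section \ref{sec:main} gives the formula and the main theorem, and Section \ref{sec:app} applies them to three families of models. Section \ref{sec:disc} examines the sharpness and the limits of the results. The appendices contain the conditions and the remaining proofs.

\section{Main results}\label{sec:main}

Let $X_1,\ldots,X_{n+1}$ be independent and identically distributed on $\mathcal X\subset\R^d$, and write $X^n=(X_1,\ldots,X_n)$. The parameter space $\Theta$ is any measurable space with a $\sigma$-finite measure $d\theta$. All of these objects may change with $n$.

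\subsection{Predictive evaluation}

Given a score function $s$ and a possibly improper prior density $\pi$, the generalised posterior density is proportional to $\exp\{\sum_{i=1}^n s(X_i,\theta)\}\pi(\theta)$. We write $\Ep$, $\Vp$ and $\Cp$ for its mean, variance and covariance. Let $\nu(x,\theta)$ be an evaluation function. For $g\in\{\nu,s\}$, put $g_i(\theta)=g(X_i,\theta)$ and $\bar g(\theta)=\E[g(X_{n+1},\theta)]$. The Gibbs generalisation error, the criterion and its bias are
\[
\G_{\mathrm G,n}=\Ep[\bar\nu],\qquad
\PCIC=\frac1n\sum_{i=1}^n\big\{\Ep[\nu_i]-\Cp[\nu_i,s_i]\big\},\qquad
B_n=\E[\PCIC-\G_{\mathrm G,n}].
\]
When the extrema are finite, we set
\[
R_\nu=\bar\nu-\inf_\Theta\bar\nu,\qquad R_s=\sup_\Theta\bar s-\bar s,\qquad \Delta_g=\E\Ep[R_g].
\]
Thus $\Delta_\nu$ is the expected excess generalisation error. The main theorem of \citet{IY25} states that
\begin{equation}\label{eq:IY}
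B_n=o(\Delta_\nu)
\end{equation}
under a domination condition and the two assumptions
\[
\text{(C1)}\ \ \E[\G_{\mathrm G,n-1}]-\E[\G_{\mathrm G,n}]=o(\Delta_\nu),\qquad
\text{(C2)}\ \ \E\Big[\sup_{0\le w\le1}|\kappa_3(w)|\Big]=o(\Delta_\nu).
\]
Here $\kappa_3(w)$ is the joint cumulant of $(\nu_1,s_1,s_1)$ under the posterior in which $s_1$ has weight $w$. We use neither assumption.

\subsection{Stein representation of the bias}\label{subsec:stein}

We perturb the value of $X_1$ and leave its weight fixed. Let $Z$ be an auxiliary random element such that $(X_1,Z)$ is independent of the other observations; from now on $\E$ also averages over $Z$. For a function $f$ on $\mathcal X$, define a random vector $\partial f\in\R^m$ in one of two ways.
\begin{itemize}
\item \emph{Gradient type}: $\mathcal X=\R^d$, $m=d$ and $\partial f=\nabla f(X_1)$.
\item \emph{Difference type}: $\partial_kf=f(X^{(k)})-f(X_1)$, where $X^{(1)},\ldots,X^{(m)}\in\mathcal X$ are functions of $(X_1,Z)$.
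\end{itemize}
A \emph{Stein field} for $g$ is a measurable function $V_g(\theta)=V_g(X_1,Z,\theta)\in\R^m$ such that, for each $\theta$, it is integrable and
\begin{equation}\label{eq:stein}
\E[\{g_1(\theta)-\bar g(\theta)\}f(X_1)]=\E\langle V_g(\theta),\partial f\rangle .
\end{equation}
Here $f$ ranges over compactly supported $C^1$ functions for the gradient type, and over bounded measurable functions for the difference type.

Stein fields exist for every sampling distribution. If $Z$ is an independent copy of $X_1$, we may take
\begin{equation}\label{eq:trivial}
m=1,\qquad X^{(1)}=Z,\qquad V_g(\theta)=\{g(Z,\theta)-g(X_1,\theta)\}/2.
\end{equation}
Other choices are better in high dimensions. The fields enter only the analysis, and the criterion itself is unchanged.

Fix $\partial$ and Stein fields $V_\nu,V_s$. The relative change of the posterior density under $\partial$ is the vector $U(\theta)$ below, which we list together with a centring $v_g$ of $V_g$:
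\begin{align*}
&\text{gradient type:}&U&=\partial s-\Ep[\partial s],&v_g&=\Ep[V_g];\\
&\text{difference type:}&U_k&=\frac{e^{\partial_ks}}{\Ep[e^{\partial_ks}]}-1,&v_{g,k}&=\Ep[(1+U_k)V_{g,k}].
\end{align*}
In both cases $\Ep[U]=0$. Define
\[
W_g(\theta)=\langle U(\theta),V_g(\theta)-v_g\rangle .
\]
Let $r_g=0$ for the gradient type. For the difference type, let
\[
r_g=\sum_{k=1}^m\Ep[(V_{g,k}-v_{g,k})\varphi(U_k)],\qquad
\varphi(u)=(1+u)\log(1+u)-u\in[0,u^2].
\]

\begin{lemma}\label{lem:exact}
Assume the integrability Conditions A1 and A2 in Appendix \ref{app:cond}. For $g\in\{\nu,s\}$,
\begin{align}
\E\Ep[g_1-\bar g]&=\E\Ep[W_g],\label{eq:a}\\
\E\,\Cp[g_1-\bar g,\bar\nu]&=\E\,\Cp[W_g,\bar\nu],\label{eq:b}\\
\E\,\Cp[g_1-\bar g,s_1]&=\E\big[\Ep[W_g]+\Cp[W_g,s_1]+r_g\big].\label{eq:c}
\end{align}
Consequently,
\begin{equation}\label{eq:exact}
B_n=-\E\big[\Cp[W_\nu,s_1]+r_\nu+\Cp[\bar\nu,\bar s+W_s]\big].
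\end{equation}
\end{lemma}

Appendix \ref{app:exact} contains the proof. Equations (\ref{eq:a}) and (\ref{eq:c}) show that the generalisation gap and the covariance penalty share the term $\E\Ep[W_\nu]$, which cancels in (\ref{eq:exact}).

\subsection{Theoretical results}

Let $\rho$ be a measurable pseudo-metric on $\Theta$, possibly depending on $(X^n,Z)$, such that $U$, $V_\nu$ and $V_s$ are $1$-Lipschitz from $(\Theta,\rho)$ to Euclidean $\R^m$. One always exists, namely the maximum of the three distances induced by these maps. With $\theta,\theta'$ independent posterior draws, put
\[
D^2=\tfrac12\Ep[\rho(\theta,\theta')^2].
\]
We call a random variable $\eps\geq0$ a \emph{spread} of the posterior if, almost surely,
\[
\Ep\big[(f-\Ep[f])^4\big]\le\eps^4\quad\text{for all measurable $1$-Lipschitz }f:\Theta\to\R .
\]
By Jensen's inequality, $\{\Ep[\rho(\theta,\theta')^4]\}^{1/4}$ is a spread. Much smaller ones may exist. For $\mathcal N(\hat\theta,I_d/n)$ with the Euclidean metric, $D=\sqrt{d/n}$, while $2/\sqrt n$ is a spread. Finally, set
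\[
\delta^2=\E[D^2],\qquad
\eta^2=\E\big[\eps^2(1+\eps^2)(D^2+\eps^2)\big],\qquad
\sigma_g^2=\E\Vp[\bar g].
\]

\begin{theorem}\label{thm:main}
Assume Conditions A1 and A2. For every $n\ge1$, and every choice of $\rho$ and $\eps$ with $\delta,\eta<\infty$,
\begin{equation}\label{eq:main}
\big|\E[\PCIC]-\E[\G_{\mathrm G,n}]\big|\le10\,\delta\eta+(\sigma_\nu+4\eta)(\sigma_s+7\eta).
\end{equation}
In particular, (\ref{eq:IY}) holds along any sequence of models for which $\delta^2=O(\Delta_\nu)$ and $\eta^2+\sigma_\nu^2+\sigma_s^2=o(\Delta_\nu)$.
\end{theorem}

The proof uses the next lemma, whose bounds do not involve $m$.

\begin{lemma}\label{lem:conc}
Let $h:\Theta\to[0,\infty)$ and $F,G:\Theta\to\R^m$ be $1$-Lipschitz, with $\Ep\|F\|^2\le D^2$ and $\Ep\|G\|^2\le D^2$. Then
\begin{enumerate}
\item[(i)] $\Vp[h^2]^{1/2}\le2\eps\Ep[h]+\eps^2$;
\item[(ii)] $\Vp[\langle F,G\rangle]\le12\eps^2(D^2+\eps^2)$;
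\item[(iii)] if $\Ep[F]=0$, then $\sum_k\Ep[F_k^4]\le34\eps^2(D^2+\eps^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), put $a=\Ep[h]$ and take the $L^2$ norm in $h^2-a^2=2a(h-a)+(h-a)^2$.

For (ii), write $\langle F,G\rangle=h_+^2-h_-^2$, where $h_\pm=\|F\pm G\|/2$ are $1$-Lipschitz. We have
\[
\Ep[h_++h_-]\le\{2\Ep[h_+^2+h_-^2]\}^{1/2}\le\sqrt2D.
\]
By (i), the standard deviation of $\langle F,G\rangle$ is at most $2\sqrt2\eps D+2\eps^2$, and (ii) follows from the Cauchy--Schwarz inequality.

For (iii), we may assume $\eps>0$. Each $\Ep[F_k^2]$ is at most $\eps^2$. Split the indices into consecutive blocks, closing a block as soon as its sum of variances reaches $\eps^2$. There are at most $1+D^2/\eps^2$ blocks, and each block $S$ has $\Ep\|F_S\|^2\le2\eps^2$. The function $\|F_S\|$ is $1$-Lipschitz, so
\[
\sum_{k\in S}\Ep[F_k^4]\le\Ep\|F_S\|^4\le(\sqrt2\eps+\eps)^4\le34\eps^4.
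\]
Summing over the blocks proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first bound $W_g$ and $r_g$. A $1$-Lipschitz map $F$ satisfies
\[
\Ep\|F-\Ep[F]\|^2=\tfrac12\Ep\|F(\theta)-F(\theta')\|^2\le D^2 .
\]
Hence $\Ep\|U\|^2\le D^2$, and
\[
|\Ep[W_g]|=|\Ep\langle U,V_g-\Ep[V_g]\rangle|\le D^2.
\]
For the difference type, $v_{g,k}-\Ep[V_{g,k}]=\Cp[U_k,V_{g,k}]$, whose square is at most $\eps^2\Vp[V_{g,k}]$. So for both types
\[
\Ep\|V_g-v_g\|^2\le(1+\eps^2)D^2 .
\]
Put $H^2=\eps^2(1+\eps^2)(D^2+\eps^2)$. Lemma \ref{lem:conc}(ii), with $F=U$ and $G=(V_g-v_g)/\sqrt{1+\eps^2}$, gives $\Vp[W_g]\le12H^2$. Lemma \ref{lem:conc}(iii) and $0\le\varphi(u)\le u^2$ give
\[
|r_g|\le\{\Ep\|V_g-v_g\|^2\}^{1/2}\Big\{\sum_k\Ep[U_k^4]\Big\}^{1/2}\le6DH.
\]
Taking expectations, we obtain
\begin{equation}\label{eq:three}
\E|\Ep[W_g]|\le\delta^2,\qquad\{\E\Vp[W_g]\}^{1/2}\le4\eta,\qquad\E|r_g|\le6\delta\eta .
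\end{equation}

We next bound $\omega^2=\E\Vp[s_1]$, which is finite by Condition A1 but need not be small. Equation (\ref{eq:c}) with $g=s$, followed by (\ref{eq:three}), yields
\[
\omega^2=\E\big[\Ep[W_s]+r_s+\Cp[\bar s+W_s,s_1]\big]\le(\delta+3\eta)^2+(\sigma_s+4\eta)\,\omega .
\]
For $a,b\ge0$, the inequality $\omega^2\le a^2+b\omega$ implies $\omega\le a+b$. Thus $\omega\le\delta+\sigma_s+7\eta$.

Finally, (\ref{eq:exact}), (\ref{eq:three}) and the Cauchy--Schwarz inequality give
\[
|B_n|\le4\eta\omega+6\delta\eta+\sigma_\nu(\sigma_s+4\eta).
\]
Inserting the bound on $\omega$ proves (\ref{eq:main}).
\end{proof}

When the spread has a non-random bound, that bound controls the relative bias.

\begin{corollary}\label{cor:rel}
In Theorem \ref{thm:main}, suppose that $\sqrt{R_\nu}$ and $\sqrt{R_s}$ are $1$-Lipschitz, and that $\eps\le\min(\eps_n,KD)$ for constants $\eps_n\le K$. Then, with $C$ depending only on $K$,
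\[
|B_n|\le C\big\{\eps_n\delta^2+\eps_n^2(\delta+\Delta_\nu^{1/2})(\delta+\Delta_s^{1/2})\big\}.
\]
If also $\delta^2+\Delta_s\le K\Delta_\nu$, then $|B_n|\le C\eps_n\Delta_\nu$.
\end{corollary}

\begin{proof}
The definition of $\eta$, and Lemma \ref{lem:conc}(i) with $h=\sqrt{R_g}$, give
\begin{equation}\label{eq:eta}
\eta\le(1+K^2)\eps_n\delta,\qquad\sigma_g\le\eps_n(2\Delta_g^{1/2}+K\delta).
\end{equation}
Substitute these into (\ref{eq:main}).
\end{proof}

\begin{remark}[Plug-in criterion]
Suppose that $\nu(x,\theta)=a(x)+b(\theta)+\langle c(x),\theta\rangle$, as for quadratic losses. Evaluating $\nu$ at the posterior mean changes the empirical error and the generalisation error by the same amount, $b(\Ep[\theta])-\Ep[b]$. The plug-in criterion of \citet{IY25} then has the same bias $B_n$, and our bounds apply to it.
\end{remark}

\section{Applications}\label{sec:app}

We apply the theorem to
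\begin{itemize}
\item models with strongly convex losses, in any dimension;
\item the Poisson sequence model, in any dimension;
\item classification with an arbitrary, possibly singular or nonparametric, model.
\end{itemize}
The proofs, including the verification of Conditions A1 and A2, are in Appendix \ref{app:app}.

\subsection{Application to high-dimensional models with convex losses}

Let $\Theta=\R^p$, and fix $0<\gamma\le\Lambda$. We assume the following.
\begin{enumerate}
\item[(i)] $X_1=T(\xi)$, where $\xi$ is a standard Gaussian vector of any dimension and $T$ is $\Lambda$-Lipschitz.
\item[(ii)] The functions $s$ and $\nu$ are $C^2$ on $\R^d\times\R^p$, with Hessians of operator norm at most $\Lambda$. The functions $\bar\nu$ and $-s(x,\cdot)$, $x\in\R^d$, are $\gamma$-strongly convex.
\item[(iii)] The function $\pi(\theta)\exp(-n\gamma\|\theta\|^2/4)$ is log-concave.
\end{enumerate}
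The coordinates of an observation may be dependent and non-Gaussian, and $s$ need not be a log-likelihood. Assumption (iii) admits every log-concave prior, whatever its strength. Examples are Laplace priors, total variation priors and flat priors under convex shape constraints. It also admits independent standard Cauchy priors once $n\ge1/(2\gamma)$.

\begin{proposition}\label{prop:convex}
Under (i)--(iii), there is a constant $C$ depending only on $\gamma$ and $\Lambda$ such that, for all $n,d,p$,
\[
|B_n|\le C\Big\{\frac{\E[\operatorname{tr}\Cp[\theta,\theta]]}{\sqrt n}+\frac{\sqrt{\Delta_\nu\Delta_s}}{n}\Big\}.
\]
If $\bar\nu$ and $-\bar s$ have the same minimiser, then
\begin{equation}\label{eq:rate}
\big|\E[\PCIC]-\E[\G_{\mathrm G,n}]\big|\le\frac C{\sqrt n}\Big(\E[\G_{\mathrm G,n}]-\min_\theta\bar\nu(\theta)\Big).
\end{equation}
\end{proposition}

So (\ref{eq:IY}) holds with no restriction on the growth of $d$ and $p$. The posterior need not be consistent or asymptotically normal.

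\subsection{Application to the Poisson sequence model}

Let the coordinates of $X_1$ be independent Poisson variables with means $\lambda_k^*=e^{\theta_k^*}$, where $\theta^*\in\Theta=[-A,A]^d$. Writing $\lambda_k=e^{\theta_k}$, we take
\[
s(x,\theta)=\sum_{k=1}^d(x_k\theta_k-\lambda_k),\qquad\nu(x,\theta)=\sum_{k=1}^d\ell(x_k,\lambda_k).
\]

\begin{proposition}\label{prop:poisson}
The following hold for all $n$ and $d$, with $C$ depending only on $A$.
\begin{enumerate}
\item[(a)] Let $\ell(y,\lambda)$ be $(y-\lambda)^2$ or $\lambda-y\log\lambda$. For every log-concave prior density of $\theta$ on $\Theta$, we have $|B_n|\le Cn^{-1/2}\Delta_\nu$.
\item[(b)] Let the prior density of $\lambda$ be the shrinkage prior $\prod_k\lambda_k^{\beta_k-1}/(\sum_k\lambda_k)^\alpha$ of \citet{K04}, restricted to $[e^{-A},e^A]^d$, with $0<\beta_k\le A$ and $0\le\alpha\le Ad$. Then $|B_n|\le Cdn^{-3/2}$ for the losses in (a), and also for $|y-\lambda|$ and $|\sqrt y-\sqrt\lambda|$.
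\end{enumerate}
\end{proposition}

Apart from the restriction to a compact range of intensities, part (b) has the model, the prior and the losses of the high-dimensional experiments in \citet{IY25}.

\subsection{Application to classification with general models}

Let $X_i=(a_i,y_i)$ with $y_i\in\{0,1\}$. Let $\{q_\theta:\theta\in\Theta\}$ be any measurable family of functions with values in $[b,1-b]$, where $b>0$, and assume $\Pr(y_i=1\mid a_i)=q_{\theta^*}(a_i)$. We use a proper prior, the Brier loss $\nu=(y-q_\theta(a))^2$, and the score given by $\beta\in(0,1]$ times the Bernoulli log-likelihood. Put
\[
M_k=\E\Ep\big[|q_\theta(a_{n+1})-q_{\theta^*}(a_{n+1})|^k\big].
\]

\begin{proposition}\label{prop:class}
We have $\Delta_\nu=M_2$ and $|B_n|\le C\sqrt{M_2M_4}$, where $C$ depends only on $b$. Hence (\ref{eq:IY}) holds whenever $M_4=o(M_2)$.
\end{proposition}

No convexity, smoothness, identifiability or finite dimensionality is required here.

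\section{Discussions}\label{sec:disc}

We now consider the sharpness of the rate, the relation to Condition (C2), and the role of the spread. In the first two subsections, $p=d$,
\begin{equation}\label{eq:loc}
s(x,\theta)=-\|x-\theta\|^2/2,\qquad\nu(x,\theta)=\|x-\theta\|^2,
\end{equation}
and (\ref{eq:rate}) applies. Appendix \ref{app:disc} contains the proofs.

\subsection{Sharpness of the rate}

\begin{proposition}\label{prop:sharp}
In (\ref{eq:loc}), let the prior be flat on $[0,\infty)^d$. Let the coordinates of $X_1$ be independent copies of a Lipschitz function of one standard Gaussian variable, with mean $0$, variance $1$ and third moment $\mu_3\ne0$. Then $B_n/\Delta_\nu$ does not depend on $d$, and
\[
\liminf_{n\to\infty}\sqrt n\,|B_n|/\Delta_\nu>0 .
\]
\end{proposition}

Thus the factor $n^{-1/2}$ in (\ref{eq:rate}) cannot be improved in any dimension. Neither can the first power of $\eps_n$ in Corollary \ref{cor:rel}.

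\subsection{Failure of the cumulant condition in high dimensions}

\begin{proposition}\label{prop:C2}
In (\ref{eq:loc}), let $X_1\sim\mathcal N(0,I_d)$. For every $n\ge2$ there is $u_n>0$ such that, under the uniform prior on $\{\|\theta\|^2\le u_nd\}$,
\[
\liminf_{d\to\infty}\ \frac{\E[\sup_{0\le w\le1}|\kappa_3(w)|]}{\sqrt d\,\Delta_\nu}>0 .
\]
\end{proposition}

If $d=d_n$ grows fast enough, the left side of (C2) therefore exceeds $n\Delta_\nu$. Along the same sequence, (\ref{eq:rate}) gives $|B_n|\le Cn^{-1/2}\Delta_\nu$.

\subsection{Role of the spread}

Some restriction is needed in high dimensions, as a standard calculation shows. Consider the linear model $y=a^\top\theta^*+e$ with independent $a\sim\mathcal N(0,I_p)$ and $e\sim\mathcal N(0,1)$. Take a flat prior, $\nu=-2s=(y-a^\top\theta)^2$ and $n>p+1$. Let $h$ and $\hat e$ be the leverage and the residual of the first observation. Its contribution to the criterion is
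\[
\Ep[\nu_1]-\Cp[\nu_1,s_1]=\hat e^2+h+2\hat e^2h+h^2 .
\]
Since $\E[\hat e^2\mid h]=1-h$ and $\E[h]=p/n$, we get $\E[\PCIC]\le1+2p/n$. The inverse Wishart mean gives $\E[\G_{\mathrm G,n}]=1+\Delta_\nu$ with $\Delta_\nu=2p/(n-p-1)$. Hence $|B_n|\ge(p/n)\Delta_\nu$, and (\ref{eq:IY}) fails when $p$ is proportional to $n$.

The spread detects this failure. For the gradient type, one coordinate of $U$ is $a_1^\top(\theta-\Ep[\theta])$, so every spread satisfies $\eps^2\ge h$. The squared spread thus acts as a leverage for a single direction within an observation. In Propositions \ref{prop:convex} and \ref{prop:poisson} it is $O(1/n)$, whatever the number of directions.

\section{Conclusion}

We have replaced the two negligibility assumptions behind the asymptotic unbiasedness of PCIC by an explicit finite-sample inequality. It shows that the relative bias is governed by the posterior fluctuation of Lipschitz functions. This fluctuation can be small even when the dimension far exceeds the sample size and each observation moves the posterior substantially.

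Our results concern the bias and do not address the sampling variance of the criterion. The Poisson result requires intensities bounded away from zero and infinity, and we have not optimised the dependence of its constant on that range.

\appendix

\section{Conditions for the theorem}\label{app:cond}

The functions $s$ and $\nu$ are real-valued and jointly measurable, and $s_1(\theta)$ and $\nu_1(\theta)$ are integrable for each $\theta$. Let $\pi_x$ be the posterior density for the data $(x,X_2,\ldots,X_n)$, and let $\Ep^x$ be its expectation.
\begin{enumerate}
\item[(A1)] Each of $\nu_1$, $s_1$, $\bar\nu$, $\bar s$, $\|\partial s\|$, $\|U\|$, $\|V_\nu\|$ and $\|V_s\|$ has a finite fourth moment under $\E\Ep$.
\item[(A2)] Almost surely, for every $x\in\mathcal X$, the posterior $\pi_x$ is proper, and $\bar\nu$ and $s(x,\cdot)$ are $\pi_x$-integrable. For the gradient type we also require that $s(\cdot,\theta)$ is $C^1$ and that, almost surely, for every compact $\mathcal K\subset\R^d$,
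\[
\int\sup_{x\in\mathcal K}\Big\{\big(1+|s(x,\theta)|+|\bar\nu(\theta)|\big)\big(1+\|\nabla_xs(x,\theta)\|\big)e^{s(x,\theta)}\Big\}e^{\sum_{i=2}^ns_i(\theta)}\pi(\theta)\,d\theta<\infty .
\]
\end{enumerate}

\begin{remark}[Nature of the conditions]
Only finiteness is required. The values of these moments and integrals do not enter (\ref{eq:main}), and they may grow arbitrarily with $n$ and the dimension. The two conditions take the place of the domination condition of \citet{IY25}, although they are not implied by it.
\end{remark}

\section{Proof for Lemma \ref{lem:exact}}\label{app:exact}

\textit{Step 1. Test functions.}
For the gradient type, (\ref{eq:stein}) extends to all $C^1$ functions $f$ with
\[
\E\big[|g_1-\bar g||f(X_1)|+\|V_g\|(|f(X_1)|+\|\partial f\|)\big]<\infty.
\]
To see this, multiply $f$ by a smooth cut-off $\chi(x/R)$ and use dominated convergence as $R\to\infty$. For the difference type, it extends to all $f$ with
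\[
\E\Big[|g_1-\bar g||f(X_1)|+\sum_k|V_{g,k}||\partial_kf|\Big]<\infty,
\]
because truncating $f$ at $\pm R$ does not increase $|f|$ or $|\partial_kf|$.

Conditionally on $X_2,\ldots,X_n$, we apply (\ref{eq:stein}) to $f_\theta(x)=\pi_x(\theta)c_x(\theta)$ with the three choices
\[
c_x=1,\qquad c_x=\bar\nu-\Ep^x[\bar\nu],\qquad c_x=s(x,\cdot)-\Ep^x[s(x,\cdot)].
\]
We then integrate over $\theta$ and $X_2,\ldots,X_n$. The left sides become those of (\ref{eq:a}), (\ref{eq:b}) and (\ref{eq:c}), and they converge absolutely by Condition A1. Steps 2 and 3 compute $I=\int\langle V_g(\theta),\partial f_\theta\rangle d\theta$ and check absolute convergence on the right. By Fubini's theorem, this also justifies the use of (\ref{eq:stein}) for almost every $(\theta,X_2,\ldots,X_n)$. We write $\tilde h=h-\Ep[h]$.

\textit{Step 2. Gradient type.}
Condition A2 makes $f_\theta$ a $C^1$ function and allows differentiation under the integral sign. For the three choices, $\partial f_\theta$ equals $\pi_{X_1}(\theta)$ times
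\[
U,\qquad U\tilde h-\Ep[U\tilde h]\ \ (h=\bar\nu),\qquad U+U\tilde h-\Ep[U\tilde h]\ \ (h=s_1).
\]
These factors and $c_{X_1}$ are square integrable under $\E\Ep$, which gives absolute convergence. Moreover,
\[
\Ep\langle V_g,U\rangle=\Ep[W_g],\qquad
\Ep\langle V_g,U\tilde h-\Ep[U\tilde h]\rangle=\Cp[W_g,h].
\]
This proves (\ref{eq:a})--(\ref{eq:c}).

\textit{Step 3. Difference type.}
We have $\pi_{X^{(k)}}=(1+U_k)\pi_{X_1}$. Let $\E^k$ and $\mathrm{Cov}^k$ refer to this density. By the Cauchy--Schwarz inequality,
\[
\int|V_{g,k}f_\theta(X^{(k)})|\,d\theta\le\big(\E^k[V_{g,k}^2]\,\E^k[h^2]\big)^{1/2},
\]
with $h=1$, $\bar\nu$ or $s_1+\partial_ks$. The right side is integrable by Condition A1 and H\"older's inequality, and the term with $f_\theta(X_1)$ is handled in the same way. Also $\E\|v_g\|^2<\infty$, so each term on the right of (\ref{eq:a})--(\ref{eq:c}) is integrable.

Put $W_{g,k}=U_k(V_{g,k}-v_{g,k})$. For the first choice, $I=\sum_k\Ep[U_kV_{g,k}]=\Ep[W_g]$. Next, $v_{g,k}=\E^k[V_{g,k}]$, so for $h\in\{\bar\nu,s_1\}$,
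\begin{align*}
\mathrm{Cov}^k[V_{g,k},h]-\Cp[V_{g,k},h]
&=\Ep[(1+U_k)(V_{g,k}-v_{g,k})\tilde h]-\Ep[(V_{g,k}-v_{g,k})\tilde h]\\
&=\Cp[W_{g,k},h].
\end{align*}
For the second choice this gives $I=\Cp[W_g,\bar\nu]$. For the third, $s(X^{(k)},\cdot)=s_1+\partial_ks$ gives
\[
I=\Cp[W_g,s_1]+\sum_k\mathrm{Cov}^k[V_{g,k},\partial_ks].
\]
The functions $\partial_ks$ and $\log(1+U_k)$ differ by a constant in $\theta$. The last sum is therefore
\[
\sum_k\Ep[(V_{g,k}-v_{g,k})(1+U_k)\log(1+U_k)]=\Ep[W_g]+r_g .
\]
This proves (\ref{eq:a})--(\ref{eq:c}).

\textit{Step 4. The bias.}
By exchangeability of the observations,
\[
B_n=\E\big[\Ep[\nu_1-\bar\nu]-\Cp[\nu_1-\bar\nu,s_1]-\Cp[s_1-\bar s,\bar\nu]-\Cp[\bar\nu,\bar s]\big].
\]
Apply (\ref{eq:a}) and (\ref{eq:c}) with $g=\nu$, and (\ref{eq:b}) with $g=s$, to obtain (\ref{eq:exact}). \qed

\section{Detailed calculations used in Section \ref{sec:app}}\label{app:app}

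Call a density proportional to $e^{-\phi}$ on $\R^p$ \emph{$c$-strongly log-concave} if $\phi-c\|\cdot\|^2/2$ is convex, with the value $+\infty$ allowed. We take $\phi$ lower semicontinuous, so that a unique mode exists. We use three known results.
\begin{itemize}
\item Under such a density, $\mathbb V[f]\le c^{-1}\E\|\nabla f\|^2$ for locally Lipschitz $f$ \citep{BL00}.
\item A log-concave random vector $Y$ satisfies $\E\|Y\|^4\le C(\E\|Y\|^2)^2$ with an absolute constant $C$ \citep{B74}.
\item Let $\xi,\xi'$ be standard Gaussian vectors and $t$ a uniform variable on $[0,1]$, all independent, and put $\xi_t=t\xi+\sqrt{1-t^2}\,\xi'$. For locally Lipschitz $F,G$ with square integrable gradients \citep{BGH01},
\begin{equation}\label{eq:gauss}
\mathrm{Cov}[F(\xi),G(\xi)]=\E\langle\nabla F(\xi),\nabla G(\xi_t)\rangle .
\end{equation}
\end{itemize}
The next lemma collects standard facts, with a proof for completeness.

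\begin{lemma}\label{lem:lc}
Let the posterior be $c$-strongly log-concave with mode $\hat\theta$, and let $\rho=L\|\theta-\theta'\|$. Then $\min(2L/\sqrt c,\,C_0D)$ is a spread, where $C_0$ is absolute. Moreover, $\Ep\|\theta-\hat\theta\|^2\le p/c$, and every moment of $\sqrt c\,\|\theta-\hat\theta\|$ is bounded in terms of its order and $p$.
\end{lemma}

\begin{proof}
For a centred $f$ that is $1$-Lipschitz for $\rho$, the first result above gives $\Ep[f^2]\le L^2/c$ and $\Vp[f^2]\le4L^4/c^2$. Hence $\Ep[f^4]\le5L^4/c^2$. The second result, applied to $\theta-\theta'$, gives $\Ep[\rho^4]\le C_0^4D^4$.

The convex function $z\mapsto\phi(\hat\theta+z)-c\|z\|^2/2$ is minimised at $0$. Thus, for $0<a<1$,
\[
\phi(\hat\theta+az)\le\phi(\hat\theta+z)-c(1-a^2)\|z\|^2/2.
\]
Exponentiating and integrating in $z$ gives $\Ep\exp\{c(1-a^2)\|\theta-\hat\theta\|^2/2\}\le a^{-p}$, which bounds all moments. Jensen's inequality and $a\uparrow1$ give the bound $p/c$.
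\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
Use the gradient type with $Z=(\xi,\xi',t)$, and let $J$ be the Jacobian of $T$. By (\ref{eq:gauss}),
\begin{equation}\label{eq:field}
V_g(\theta)=J(\xi)J(\xi_t)^\top\nabla_xg(T(\xi_t),\theta)
\end{equation}
is a Stein field. It is $\Lambda^3$-Lipschitz in $\theta$, and $U$ is $\Lambda$-Lipschitz. The non-negative function $R_g$ has Hessian bounded by $\Lambda$, so $\|\nabla R_g\|^2\le2\Lambda R_g$ and $\sqrt{R_g}$ is $\sqrt\Lambda$-Lipschitz. We take $\rho=L\|\theta-\theta'\|$ with $L=\max(1,\Lambda^3)$. By (ii) and (iii), the posterior is $(n\gamma/2)$-strongly log-concave.

To check the conditions, note that $s$, $\nu$ and their gradients grow at most quadratically. A log-concave function is bounded by the exponential of an affine function. Hence the unnormalised posterior is at most $\exp\{c'(1+\|\theta\|)-n\gamma\|\theta\|^2/4\}$, with $c'$ locally bounded in the data. This gives Condition A2. By strong convexity and the bound on mixed derivatives, the mode is a Lipschitz function of $X^n$. Since $X_1$ has all moments, Lemma \ref{lem:lc} shows that $\theta$ has all moments under $\E\Ep$. This gives Condition A1.

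By Lemma \ref{lem:lc}, Corollary \ref{cor:rel} applies with $\eps_n=2L\sqrt{2/(n\gamma)}$. If $\theta_g^*$ minimises $R_g$, then
\[
\gamma\|\theta-\theta_g^*\|^2/2\le R_g(\theta)\le\Lambda\|\theta-\theta_g^*\|^2/2.
\]
Therefore $\delta^2=L^2\E[\operatorname{tr}\Cp[\theta,\theta]]\le2L^2\Delta_g/\gamma$ for both $g$, and the first bound follows. If $\theta_\nu^*=\theta_s^*$, then $\Delta_s\le(\Lambda/\gamma)\Delta_\nu$, which gives (\ref{eq:rate}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poisson}]
We drop the term $y^2$ from the squared loss, which changes neither $B_n$ nor $R_\nu$. Each $g\in\{\nu,s\}$ is then a sum $\sum_kg_0(x_k,\theta_k)$. The increment $g_0(y+1,\theta_k)-g_0(y,\theta_k)$ is bounded by $C$ and is $C$-Lipschitz in $\theta_k$, uniformly in $y$.

Let $Y$ be Poisson with mean $\lambda^*$. We use a normalisation of the solution to the Stein equation of \citet{C75}:
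\[
(\mathcal Sh)(y)=\mathrm{Cov}[h(Y),1\{Y>y\}]/\Pr(Y=y).
\]
Summation by parts gives $\mathrm{Cov}[h(Y),f(Y)]=\E[(\mathcal Sh)(Y)\{f(Y+1)-f(Y)\}]$ for bounded $f$ and for $h$ with bounded increments. The linear operator $\mathcal S$ sends non-decreasing functions to non-negative ones, and sends the identity to the constant $\lambda^*$. If the increments of $h$ are bounded by $c$, then $cy\pm h(y)$ are non-decreasing, and so $|\mathcal Sh|\le c\lambda^*$.

Use the difference type, where $X^{(k)}$ adds one to the $k$-th coordinate $X_{1k}$ of $X_1$. By independence of the coordinates, $V_{g,k}=(\mathcal Sg_0(\cdot,\theta_k))(X_{1k})$, formed with mean $\lambda_k^*$, is a Stein field. Also $U_k=\lambda_k/\Ep[\lambda_k]-1$. These are bounded $C$-Lipschitz functions of $\theta_k$ alone. We may therefore take $\rho=L\|\theta-\theta'\|$ with $L$ depending only on $A$. Conditions A1 and A2 hold because $\Theta$ is compact and $X_1$ has all moments. The posterior is $ne^{-A}$-strongly log-concave, so Lemma \ref{lem:lc} gives a spread $\eps\le\min(Cn^{-1/2},C_0D)$.

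For (a), both $R_\nu$ and $R_s$ lie between $C^{-1}\|\theta-\theta^*\|^2$ and $C\|\theta-\theta^*\|^2$, and their gradients have norm at most $C\|\theta-\theta^*\|$. After enlarging $L$, their square roots are $1$-Lipschitz for $\rho$. Moreover $\delta^2+\Delta_s\le C\Delta_\nu$, and Corollary \ref{cor:rel} proves (a).

For (b), the log prior density of $\theta$ is $\sum_k\beta_k\theta_k-\alpha\log\sum_ke^{\theta_k}$ up to a constant. It is concave, and its partial derivatives are bounded by $C$ on $\Theta$. The negative log posterior $\phi$ thus satisfies $\E\|\nabla\phi(\theta^*)\|^2\le Cnd$. Strong convexity on $\Theta$ gives $ne^{-A}\|\hat\theta-\theta^*\|\le\|\nabla\phi(\theta^*)\|$. With Lemma \ref{lem:lc}, we get $\E\Ep\|\theta-\theta^*\|^2\le Cd/n$, and hence $\delta^2+\Delta_s\le Cd/n$.

The bounds (\ref{eq:eta}) on $\eta$ and $\sigma_s$ do not involve $R_\nu$, and they give $\eta+\sigma_s\le C\sqrt d/n$. For all four losses, $\bar\nu$ is $C\sqrt d$-Lipschitz, so $\sigma_\nu\le C\sqrt{d/n}$. Now (\ref{eq:main}) proves (b).
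\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:class}]
Use (\ref{eq:trivial}) with $Z=(a',y')$. Since $|\partial s|\le\log(1/b)$, we have $b^2\le1+U\le b^{-2}$. All the functions in Condition A1 are bounded, and Condition A2 holds because the prior is proper. We may take
\[
\rho(\theta,\theta')=C\{|q_\theta(a_1)-q_{\theta'}(a_1)|+|q_\theta(a')-q_{\theta'}(a')|\},\qquad\eps^4=\Ep[\rho^4],
\]
so that $D\le\eps\le C$. Put $e_\theta=q_\theta-q_{\theta^*}$. Then $\E\Ep|e_\theta(a')|^k=M_k$. Reweighting by $1+U$ replaces $X_1$ with $Z$ in the posterior, so
\[
\E\Ep|e_\theta(a_1)|^k\le b^{-2}\,\E\Ep[(1+U)|e_\theta(a_1)|^k]=b^{-2}M_k .
\]
Hence $\delta^2\le CM_2$ and $\eta^2\le C\E[\eps^4]\le CM_4$.

Next, $R_\nu(\theta)=\E[e_\theta(a_{n+1})^2]$, so $\Delta_\nu=M_2$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives $0\le R_s\le CR_\nu$. Jensen's inequality then gives $\sigma_g^2\le CM_4$ for both $g$. Since $M_4\le M_2$, the claim follows from (\ref{eq:main}).
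\end{proof}

\section{Detailed calculations used in Section \ref{sec:disc}}\label{app:disc}

Let $\Phi$ be the standard normal distribution function and $\psi=\log\Phi$. \citet{S53} proved that the normal hazard function has a strictly positive second derivative. Equivalently, $\psi'''>0$ on $\R$.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The posterior is a product, so $B_n$ and $\Delta_\nu$ are both proportional to $d$. Take $d=1$ and $X_1=T(\xi)$. Put $\tau=T'(\xi)T'(\xi_t)$, which is bounded, and $\tilde\theta=\theta-\Ep[\theta]$. For the field (\ref{eq:field}), we have $W_s=\tau\tilde\theta^2$ and $W_\nu=-2W_s$. Also $\bar\nu=-2\bar s=1+\theta^2$. Thus (\ref{eq:exact}) gives
\[
B_n=2\E\big[\tau X_1\Ep[\tilde\theta^3]\big]+O(\E\Ep[\theta^4]).
\]

The posterior of $\sqrt n\theta$ is $\mathcal N(S,1)$ conditioned to be non-negative, where $S=n^{-1/2}\sum_iX_i$. Its mode is $\max(S,0)$, and its third cumulant is $\psi'''(S)$. Lemma \ref{lem:lc} shows that $\psi'''$ is bounded, that $\E\Ep[\theta^4]=O(n^{-2})$, and that $\Delta_\nu=O(n^{-1})$.

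By the central limit theorem, $(\tau X_1,S)$ converges in law to $(\tau X_1,N)$, where $N$ is an independent standard normal variable. The variables $\tau X_1\psi'''(S)$ are dominated by a multiple of $|X_1|$. Equation (\ref{eq:gauss}) with $F=T^2$ and $G=T$ gives $2\E[\tau X_1]=\mu_3$. Therefore $n^{3/2}B_n\to\mu_3\E[\psi'''(N)]\ne0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:C2}]
Fix $n$; all limits are as $d\to\infty$. For $0\le w\le1$, put
\[
N_w=n-1+w,\qquad S=\sum_{i=2}^nX_i,\qquad\mu_w=\frac{wX_1+S}{N_w},\qquad u(w)=\frac{w^2+n-1}{N_w^2}+\frac1{N_w}.
\]
Then $u'(w)=2(n-1)(w-1)N_w^{-3}-N_w^{-2}<0$. We choose $u_n=u(1/2)$.

Let $\Psi(w)$ be the log normalising constant of the weighted posterior, so that $\kappa_3(w)=-2\Psi'''(w)$. Up to an affine function of $w$, we have $\Psi(w)=\Psi_0(w)+\log P_w$, where
\[
\Psi_0(w)=\frac{N_w}2\|\mu_w\|^2-\frac d2\log N_w,\qquad
P_w=\Pr\big(\|\mu_w+N_w^{-1/2}\xi\|^2\le u_nd\mid X^n\big),
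\]
and $\xi\sim\mathcal N(0,I_d)$ is independent of the data. The quantities $\|X_1\|^2-d$, $\langle X_1,S\rangle$ and $\|S\|^2-(n-1)d$ are $O_P(\sqrt d)$. Hence $\sup_w|\Psi_0'''(w)|=O_P(d)$, and
\[
\|\mu_w\|^2+d/N_w=d\,u(w)+\sqrt d\,\zeta_d(w),\qquad\sup_w\{|\zeta_d(w)|+|\zeta_d'(w)|\}=O_P(1).
\]

Take $w=w_j=1/2+j/\sqrt d$ for $j=0,1,2,3$. Given the data, the centred variable $\|\mu_w+N_w^{-1/2}\xi\|^2-\|\mu_w\|^2-d/N_w$ has the law of
\[
2N_w^{-1/2}\|\mu_w\|\,\xi^{(1)}+(\|\xi\|^2-d)/N_w,
\]
where $\xi^{(1)}$ is the first coordinate of $\xi$. Here $\|\mu_{w_j}\|^2/d$ converges in probability to a constant that does not depend on $j$. After division by $\sqrt d$, the conditional distribution function therefore converges, uniformly and in probability, to that of $\mathcal N(0,\varsigma^2)$ with a constant $\varsigma>0$. Since $\zeta_d(1/2)$ is tight, it follows that
\[
\log P_{w_j}=\psi(z_d+jb)+o_P(1),\qquad z_d=-\zeta_d(1/2)/\varsigma,\qquad b=|u'(1/2)|/\varsigma>0 .
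\]

The third difference $\psi(z+3b)-3\psi(z+2b)+3\psi(z+b)-\psi(z)$ is continuous and strictly positive in $z$. The third difference of $\Psi_0$ over $w_0,\ldots,w_3$ is $O_P(d^{-1/2})$. By tightness of $z_d$, there is $c>0$ such that, for all large $d$, the third difference of $\Psi$ over these points is at least $c$ with probability at least $1/2$. That difference equals $d^{-3/2}\Psi'''(w)$ for some $w\in[w_0,w_3]$. Hence $\E[\sup_w|\kappa_3(w)|]\ge cd^{3/2}$, while $\Delta_\nu=\E\Ep\|\theta\|^2\le u_nd$.
\end{proof}

\end{document}
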